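# Bracketing in Difference-in-Differences over Long Horizons: Uniform Validity and Exact Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bracketing in difference-in-differences (DID) bounds a treatment effect by the minimum and maximum of $2^n$ parameters, where $n$ is the number of post-treatment periods. The bootstrap of Ye, Keele, Hasegawa and Small is uniformly valid for fixed $n$, provided these parameters are well separated or the root-$N$ rate is given up. We construct a confidence interval that needs neither condition, allows arbitrary serial correlation, and remains uniformly valid whenever $\log n=o(N^{1/5})$. Under weak dependence, its length exceeds the width of the identified set by at most $\{2\beta+o_P(1)\}S/\sqrt{\log n}$. Here $S$ is the sum of the standard errors of the period-by-period differences between the control groups, and $\beta=0.2801\ldots$ is Bernstein's constant. No uniformly valid interval has a smaller constant. The same interval attains the exact local constant at every limiting configuration of departures from parallel trends. As a by-product, we find the sharp minimax constant for estimating the $\ell_1$ norm of an unrestricted normal mean.

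*Keywords:* Bernstein constant, parallel trends, partial identification, uniform inference, union bounds

## 1 Introduction

A DID study compares changes in a treated group with changes in a control group, and its conclusions depend on the two groups sharing a trend. Ye et al. (2020), building on Hasegawa et al. (2019), weaken this requirement. They assume only that, in every period, the untreated change for the treated group lies between the changes for two control groups. The resulting identified set has the form of *union bounds*: its endpoints are the minimum and maximum of finitely many estimable parameters.

Their main inferential result, Theorem 2, proves uniform validity of a modified bootstrap for a fixed number of bounding parameters. It requires either that the extreme parameters be well separated from the others, or that the interval be based on a vanishing fraction of the sample. It does not say how short a valid interval can be. The intersection-union interval of Berger and Hsu (1996) avoids both requirements but can be conservative. Bei (2023) gives a modified conditional interval for a fixed finite union that improves on earlier methods in a large set of designs.

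The difficulty grows with the horizon. Each period adds an absolute value to the width of the identified set, and the bias of the plug-in estimate accumulates faster than its standard error. The closest results on this problem concern independent normal observations with known variance. Following Lepski et al. (1999), Cai and Low (2011) show that the $\ell_1$ norm of an unrestricted mean in dimension $n$ can be estimated with error of order $n/\sqrt{\log n}$, and no better. They determine the order but not the constant. Kania et al. (2025) obtain the rates of the associated testing problems up to logarithmic factors.

In this article, we strengthen Theorem 2 of Ye et al. for the bracketing design in three ways.

1. The new interval is uniformly valid without separation and without loss of rate, at fixed or growing horizons. The data may be non-normal, with unknown serial correlation.
2. Under weak dependence, its worst-case excess length is asymptotically minimax, including the constant. Any interval containing the plug-in bounds has a worst-case excess that is larger by a factor of order at least $\sqrt{\log n}$.
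3. It also attains the exact local constant at every limiting configuration of differences between the control groups.

To our knowledge, the constants in items 2 and 3 are new even for independent normal observations. We also show that the version of the bootstrap recommended by Ye et al. can have arbitrarily low coverage.

Several ingredients come from earlier work. Lepski et al. (1999) and Cai and Low (2011) approximate $|x|$ by a function that can be estimated without bias, and use duality for the lower bound. Band-limited majorants go back to Beurling and Selberg (see Vaaler, 1985). We estimate polynomials by the $U$-statistics of Hoeffding (1948), and bound a chi-square distance in the Fourier domain as in Fan (1991). The exact constants arise because the upper and lower bounds can be made to meet at one frequency, $\sqrt{\log n}$.

Section 2 reviews the bracketing bounds. Section 3 gives the interval and its optimality theory. Section 4 compares it with existing intervals, and Section 5 concludes. Proofs are in the Supplement.

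## 2 Review: Bracketing and Union Bounds

There is a treated group $trt$ and there are two control groups $a,b$. Treatment begins between periods 1 and 2. Let $\Delta_s(g)=E[Y_s^{(0)}-Y_{s-1}^{(0)}\mid G=g]$ be the mean change in the untreated potential outcome, and let
$$\tau_s(g)=E[Y_s-Y_{s-1}\mid G=trt]-E[Y_s-Y_{s-1}\mid G=g].$$

**Assumption 1** (monotone trends). For $s=2,\dots,t$, $\Delta_s(trt)$ lies between $\Delta_s(a)$ and $\Delta_s(b)$.

Under this assumption, Theorem 1 of Ye et al. places the average treatment effect for the treated, $ATT_t$, between $\sum_{s=2}^t\min_g\tau_s(g)$ and $\sum_{s=2}^t\max_g\tau_s(g)$. Put $n=t-1$ and
$$\theta_0=\tfrac12\sum_{s=2}^t\{\tau_s(a)+\tau_s(b)\},\qquad d_s=\tau_{s+1}(a)-\tau_{s+1}(b),\qquad W=\sum_{s=1}^n|d_s|.$$
The identified set is $\Psi_0=[\theta_0-W/2,\ \theta_0+W/2]$. Its bounding parameters are $\theta_\epsilon=\theta_0+\frac12\sum_s\epsilon_sd_s$ for $\epsilon\in\{-1,1\}^n$. For an interval $CI$, we call $|CI|-W$ its *excess length*.

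We work with i.i.d. replicates $O_i=(M_i,D_{i1},\dots,D_{in})$, $i=1,\dots,N$, with mean $(\theta_0,d_1,\dots,d_n)$ and law $P\in\mathcal P$. To obtain them from a balanced panel, condition on the group labels, divide each group into $N$ equal parts, and compute $O_i$ from the $i$th parts. For repeated cross-sections, divide each group-period sample in the same way. Apart from leftover observations, the average of the $O_i$ is the usual estimator.

Write $\sigma_0^2=\mathrm{Var}(M_i)$, $\sigma_s^2=\mathrm{Var}(D_{is})$ and $C_{su}=\mathrm{Cov}(D_{is},D_{iu})=\sigma_s\sigma_u\rho_{su}$. Both $n$ and $\mathcal P$ may change with $N$.

**Assumption 2.** We have $\sigma_s>0$ for $s\ge1$, and $\log n=o(N^{1/5})$. The nondegenerate linear combinations of $O_i$ have kurtosis bounded uniformly over $\mathcal P$ and $N$. If $n$ is bounded, it suffices that the squares of the standardized linear combinations be uniformly integrable.

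Let $z_p$ be the standard normal $p$-quantile and $\hat\sigma_\epsilon/\sqrt N$ the standard error of $\hat\theta_\epsilon$. The intersection-union interval at level $1-\alpha$ is
$$\Big[\min_\epsilon\big(\hat\theta_\epsilon-z_{1-\alpha/2}\hat\sigma_\epsilon/\sqrt N\big),\ \max_\epsilon\big(\hat\theta_\epsilon+z_{1-\alpha/2}\hat\sigma_\epsilon/\sqrt N\big)\Big].\tag{1}$$
It is uniformly valid for $\Psi_0$ under Assumption 2, because its coverage is guaranteed by the two $t$-statistics belonging to the true endpoints.

## 3 Inference over a Long Horizon

### 3.1 Band-Limited Majorants

The *spectrum* of a function of polynomial growth is the support of its distributional Fourier transform. By the Paley–Wiener–Schwartz theorem, such a function has spectrum in $[-1,1]$ exactly when it extends to an entire function of exponential type at most 1. Bernstein's constant is
$$\beta=\inf\Big\{\sup_{x\in\mathbb R}\big|f(x)-|x|\big|:\ f\text{ has spectrum in }[-1,1]\Big\}.$$
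It equals the constant in the best polynomial approximation of $|x|$ (Bernstein, 1938), and its value is $0.28016\ldots$ (Varga and Carpenter, 1985).

An upper confidence bound for $W$ calls for approximation from above. Let $C_0$ be the space of continuous real functions vanishing at infinity, and define
$$\mathcal B=\{e\in C_0:\ e\ge0,\ |x|+e(x)\text{ has spectrum in }[-1,1]\}.$$
Let $\mathcal F$ be the set of Borel measures on $\mathbb R$ of mass at most one. We give it the vague topology, in which it is compact and metrizable. For $F\in\mathcal F$, put
$$\Lambda(F)=\inf_{e\in\mathcal B}\int e\,dF.$$

**Lemma 1.**

(a) If $f$ has spectrum in $[-1,1]$ and $f-|x|$ is bounded, then $\|f^{(k)}\|_\infty\le\|f'\|_\infty<\infty$ for all $k\ge1$.

(b) Suppose $e\ge0$ has polynomial growth and $|x|+e$ has spectrum in $[-\gamma,\gamma]$ for some $\gamma<1$. For every $\varepsilon>0$ there is $e'\in\mathcal B$ with $e'\le e+\varepsilon$.

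(c) $\max_{F\in\mathcal F}\Lambda(F)=\inf_{e\in\mathcal B}\|e\|_\infty=2\beta$.

(d) $\Lambda(F)=0$ if $F$ has compact support.

For $n\ge2$, define
$$h_s=\frac{\sigma_s}{\sqrt{N\log n}},\qquad H=\sum_{s=1}^nh_s,\qquad \pi_s=\frac{h_s}{H},\qquad F_N=\sum_{s=1}^n\pi_s\,\delta_{d_s/h_s}.$$
The measure $F_N$ records the departures from parallel trends on the scale $h_s$. Every sequence $F_N$ has a subsequence converging in $\mathcal F$.

### 3.2 Estimation and Inference

Fix a sequence $e_1,e_2,\dots$ that is dense in $\mathcal B$ for the supremum norm. Let $f_j=|x|+e_j$ and $B_j=\|f_j'\|_\infty$. Choose any $\eta\in(0,\alpha)$ and put $\eta_j=2^{-j-1}\eta$. Let $J$ be any uniformly valid interval for $\Psi_0$ at level $1-\alpha+\eta$, such as (1). Finally, set
$$L=1+\log n,\quad A=(N/L^5)^{1/3},\quad r=\lceil AL\rceil,\quad N_0=\lceil AL^4\rceil,\quad K=\lceil A^2L\rceil .$$
Assumption 2 gives $A\to\infty$.

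**Algorithm 1.**

1. Set aside $r$ disjoint pilot samples of size $N_0$. Let $\tilde d_s$ and $\tilde C_{su}$ be the medians of their sample means and sample covariances. Put $\tilde\sigma_s=\tilde C_{ss}^{1/2}$, $\tilde\rho_{su}=\tilde C_{su}/(\tilde\sigma_s\tilde\sigma_u)$ and $\tilde\pi_s=\tilde\sigma_s/\sum_u\tilde\sigma_u$. There remain $N_1=N-rN_0$ replicates.

2. Let $\omega>0$ be the unique solution of
$$\sum_{s,u}\tilde\pi_s\tilde\pi_u\Big[\exp\{\omega^2(|\tilde\rho_{su}|+L^{-2})\}-1\Big]=L^{-1/2}.\tag{2}$$
Put $\tilde h_s=\tilde\sigma_s/(\omega\sqrt{N_1})$, $\tilde H=\sum_s\tilde h_s$ and $f_{js}(x)=\tilde h_sf_j(x/\tilde h_s)$.

3. Let $U_{sk}(x)$ be the average of $\prod_{i\in I}(D_{is}-x)$ over all $k$-subsets $I$ of the remaining replicates, with $U_{s0}=1$. Compute
$$\hat f_{js}=\sum_{k=0}^K\frac{f_{js}^{(k)}(\tilde d_s)}{k!}\,U_{sk}(\tilde d_s),\qquad
\hat W=\min_{j\le n}\Big\{\sum_s\hat f_{js}+\frac{3B_j\tilde H}{L^{1/4}\eta_j^{1/2}}\Big\}.$$

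4. With $\bar M$ and $\hat\sigma_0$ the sample mean and standard deviation of the $M_i$, report
$$CI=J\cap\Big\{\psi:\ |\psi-\bar M|\le z_{1-\eta/4}\hat\sigma_0/\sqrt N+\max(\hat W,0)/2\Big\}.$$
If $N_1\le K$ or some $\tilde\sigma_s=0$, report $J$.

The pilot uses a vanishing fraction of the data. Step 2 selects the highest frequency at which the estimation noise still averages out across periods. The $U_{sk}$ are normalized elementary symmetric polynomials, so Steps 1–3 do not enumerate the $2^n$ bounding parameters.

Validity needs no restriction on serial correlation. The length results use the following condition on a sequence $P_N\in\mathcal P$.

**Assumption 3** (weak dependence). We have $n\to\infty$, $\sigma_0/\sqrt N=o(H)$, and
$$\sum_{s,u}\pi_s\pi_u\,\mathbf 1\{|\rho_{su}|>L^{-2}\}\le n^{-1+o(1)}.$$

For example, this holds if the $\sigma_s$ lie between two positive constants, $\sigma_0=O(n^{1-c})$, and $|\rho_{su}|=O(|s-u|^{-c})$ for some $c>0$. Long memory is therefore allowed.

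**Theorem 1.** Suppose Assumption 2 holds.

(a) The interval $CI$ is contained in $J$, and
$$\liminf_{N\to\infty}\inf_{P\in\mathcal P}P(\Psi_0\subseteq CI)\ge1-\alpha.$$

(b) Along any sequence satisfying Assumption 3, whatever the values of $d_1,\dots,d_n$,
$$|CI|\le W+\{2\beta+o_P(1)\}H.$$

(c) If in addition $F_N\to F$ in $\mathcal F$, then
$$|CI|\le W+\{\Lambda(F)+o_P(1)\}H.$$

Under Assumption 1, part (a) gives uniform coverage of $ATT_t$. If $J$ is only valid for the parameter, the same proof shows that $CI$ is valid for the parameter, and (b) and (c) are unchanged. At a fixed horizon one may therefore take $J$ to be the interval of Bei (2023). The cost of the intersection is the arbitrarily small amount $\eta$ of its level.

By Lemma 1(d), the excess in (c) is $o_P(H)$ under parallel trends. The same holds when each $d_s$ is either zero or much larger than its standard error.

### 3.3 Optimality

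Consider the *normal design*, in which $D_i\sim N(d,\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2))$ with $d\in\mathbb R^n$, and $M_i$ is independent of $D_i$ with a given normal law. It arises from normal outcomes with independent increments and two control groups of equal size and variance. If only the difference between the two control trends is varied, $\bar D$ is sufficient for $d$. The next theorem thus also covers procedures that use the individual data and know the variances.

**Theorem 2.** In the normal design, let $n\to\infty$ and $\max_s\pi_s\to0$. Let $\alpha<1/2$, and let $\widetilde{CI}$ be any, possibly randomized, intervals with
$$\liminf_{N\to\infty}\inf_{d\in\mathbb R^n}\inf_{\psi\in\Psi_0}P_d(\psi\in\widetilde{CI})\ge1-\alpha.$$
For every $F\in\mathcal F$ there is a sequence of vectors $d$, with $F_N\to F$, such that for all $\varepsilon>0$,
$$\liminf_{N\to\infty}P_d\Big(|\widetilde{CI}|\ge W+\{\Lambda(F)-\varepsilon\}H\Big)\ge1-2\alpha.$$
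In particular, there is a sequence for which this holds with $2\beta$ in place of $\Lambda(F)$.

The constants in Theorem 1(b) and (c) therefore cannot be reduced, even by an interval that only covers the parameter. They are exact for any class of weakly dependent designs containing the normal design.

For a particular correlated design, a smaller constant may be possible. Suppose, for example, that errors are normal and independent in *levels*, with constant variance, so that $\sigma_s=\sigma$. Fix the mean difference between the control groups at zero in every other period. There remain $\lfloor n/2\rfloor$ free values, observed independently with variance $\sigma^2/(2N)$, and each contributes twice its absolute value to $W$. The proof of Theorem 2 then gives the lower bound $\sqrt2\,\beta H$. In that design Theorem 1(b) is within a factor $\sqrt2$ of optimal.

The same arguments supply the constant in the unbounded problem of Cai and Low (2011).

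**Corollary 1.** If $Y\sim N(\mu,I_n)$, then
$$\inf_{\hat T}\sup_{\mu\in\mathbb R^n}E\Big(\hat T-\frac1n\sum_{s=1}^n|\mu_s|\Big)^2=\frac{\beta^2+o(1)}{\log n}.$$

## 4 Comparison with Existing Intervals

Ye et al. allow a subsample size $m=o(N)$, which slows the rate to $m^{-1/2}$. On the basis of simulations they recommend $m=N$, even when the bounding parameters are not separated.

**Proposition 1.** Consider the normal design with $\sigma_s=1$ for $s\ge1$ and $\sigma_0^2=O(n)$.

(a) If $d=0$ and $n\to\infty$, any interval containing the plug-in bounds has excess length at least $\{\sqrt{2/\pi}+o_P(1)\}\sqrt{\log n}\,H$.

(b) Let $d_s=2/\sqrt N$ for all $s$. Let $CI^{\rm boot}$ be either interval in Algorithm 1 of Ye et al., with $m=N$ and exact bootstrap quantiles. Then
$$\lim_{n\to\infty}\limsup_{N\to\infty}P(\theta_0+W/2\in CI^{\rm boot})=0.$$

Part (a) applies to (1). It also applies to any inversion of the same $t$-statistics against nonnegative critical values, including conditional ones. The worst-case excess of such an interval is asymptotically at least $1.42\sqrt{\log n}$ times the optimum. Part (b) does not contradict Theorem 2 of Ye et al., but it shows that their separation condition cannot simply be removed.

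## 5 Concluding Remarks

A bracketing interval can remove enough of the accumulated plug-in bias to reach the exact minimax length while remaining uniformly valid. The best worst-case excess is $2\beta H$, and the best excess near a configuration $F$ is $\Lambda(F)H$.

The results have limits. They use the additive structure of DID bracketing and do not cover arbitrary union bounds. Growing horizons require fourth moments. The gain in length is asymptotic in the horizon, and we have not studied finite-sample performance. When $\Lambda(F)=0$, Theorem 1 does not identify the smaller order of the excess; see Kania et al. (2025) for finer rates under independent normal noise.

# Supplement

## S1 Technical Proofs

### S1.1 Proof of Lemma 1

(a) Take a Schwartz function $\chi$ whose Fourier transform equals one near $[-1,1]$. Then $f=f*\chi$, so
$$f'=\mathrm{sign}*\chi+(f-|x|)*\chi'$$
is bounded. Bernstein's inequality states that a bounded function $g$ with spectrum in $[-1,1]$ satisfies $\|g'\|_\infty\le\|g\|_\infty$. Apply it repeatedly, starting from $f'$.

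(b) Let $\zeta$ be the square of the characteristic function of a smooth symmetric density supported on $[-1/2,1/2]$. Then $\zeta$ is an even Schwartz function with $0\le\zeta\le1$, $\zeta(0)=1$, and spectrum in $[-1,1]$.

Let $f_*$ be the convolution of $|x|$ with the probability density proportional to $\zeta(x/2)$. Its spectrum lies in $[-1/2,1/2]$. The function $e_*=f_*-|x|$ belongs to $C_0$ and is nonnegative by Jensen's inequality. For $c>0$, define
$$e'(x)=\zeta(cx)e(x)+\{1-\zeta(cx)\}e_*(x).$$
Then $e'\ge0$ and $e'\in C_0$. Moreover,
$$|x|+e'=f_*+\zeta(cx)(|x|+e-f_*),$$
which has spectrum in $[-1,1]$ for small $c$. Finally, $\sup_x\{1-\zeta(cx)\}e_*(x)\to0$ as $c\to0$.

(c) The set $\mathcal F$ is compact and convex, and $\mathcal B$ is convex. The pairing $\int e\,dF$ is bilinear and continuous in each argument. The minimax theorem (Sion, 1958) gives $\max_F\Lambda(F)=\inf_e\|e\|_\infty$. The maximum is attained because $\Lambda$ is upper semicontinuous.

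For $e\in\mathcal B$, the function $|x|+e-\|e\|_\infty/2$ is within $\|e\|_\infty/2$ of $|x|$. Hence $\|e\|_\infty\ge2\beta$.

Conversely, take $f$ with spectrum in $[-1,1]$ that is within $\beta+\varepsilon$ of $|x|$. For $\gamma<1$, the function $\{f(\gamma x)+\beta+\varepsilon\}/\gamma$ has spectrum in $[-\gamma,\gamma]$ and exceeds $|x|$ by an amount in $[0,2(\beta+\varepsilon)/\gamma]$. Apply (b), then let $\gamma\to1$ and $\varepsilon\to0$.

(d) Let $F$ be supported on $[-c,c]$ with $c>0$. Choose a polynomial lying between $|x|$ and $|x|+\varepsilon$ on $[-3c,3c]$, and add $(x/2c)^{2k}$. For large $k$, the sum majorizes $|x|$ on $\mathbb R$ and is within $2\varepsilon$ of it on $[-c,c]$. A polynomial has spectrum in $\{0\}$, so (b) applies. ∎

### S1.2 Proof of Theorem 1

All remainders below are uniform over $P\in\mathcal P$ and over $j,s,u$. The tuning sequences satisfy
$$r/L\to\infty,\qquad N_0/L^4\to\infty,\qquad N_1/N\to1,\qquad K/N=o(L^{-2}).$$

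*Step 1: the pilot.* In a single pilot sample, Chebyshev's inequality shows that each of the bounds
$$|\text{mean}-d_s|\le2\sigma_s/\sqrt{N_0},\qquad |\text{covariance}-C_{su}|\le\varepsilon_N\sigma_s\sigma_u$$
holds with probability at least $3/4$, where $\varepsilon_N=O(N_0^{-1/2})=o(L^{-2})$. For bounded $n$ under uniform integrability, the uniform weak law gives the same conclusion with some $\varepsilon_N=o(1)=o(L^{-2})$.

By Hoeffding's inequality, each median violates its bound with probability at most $e^{-r/8}$. The event $\mathcal E$ that all medians satisfy their bounds thus has probability at least $1-(n+n^2)e^{-r/8}\to1$. On $\mathcal E$, both $\tilde\sigma_s/\sigma_s-1$ and $\tilde\rho_{su}-\rho_{su}$ are $o(L^{-2})$.

The diagonal terms of (2) and $\sum_s\tilde\pi_s^2\ge1/n$ give $e^{\omega^2}-1\le n$. Hence $\omega^2\le L$. On $\mathcal E$, for large $N$, it follows that
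$$|d_s-\tilde d_s|/\tilde h_s\le3\sqrt{LN/N_0}\le R,\qquad\text{where }R=3AL=o(K),$$
and that
$$\lambda_{su}:=\frac{|C_{su}|}{(N_1-K)\tilde h_s\tilde h_u}\le\min\big\{\omega^2(|\tilde\rho_{su}|+L^{-2}),\ 2L\big\}.\tag{S1}$$
In Steps 2 and 3 we condition on a pilot in $\mathcal E$.

*Step 2: the Taylor polynomials.* Fix $j$. Let $p_s$ be the Taylor polynomial of $f_{js}$ of degree $K$ at $\tilde d_s$. Lemma 1(a) gives $\|f_{js}^{(k)}\|_\infty\le B_j\tilde h_s^{1-k}$ for $k\ge1$. For $0\le k\le K/2$ and large $N$, Taylor's theorem and $R=o(K)$ give
$$|p_s^{(k)}(d_s)-f_{js}^{(k)}(d_s)|\le B_j\tilde h_s^{1-k}\frac{R^{K+1-k}}{(K+1-k)!}\le2^{-K}B_j\tilde h_s^{1-k}.\tag{S2}$$
In particular, $|p_s^{(k)}(d_s)|\le2B_j\tilde h_s^{1-k}$ for $1\le k\le K/2$. For $K/2<k\le K$, bounding the polynomial term by term gives $|p_s^{(k)}(d_s)|\le e^RB_j\tilde h_s^{1-k}$.

*Step 3: mean and variance.* Expanding each product about $d_s$ yields
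$$U_{sk}(x)=\sum_{l=0}^k\binom kl(d_s-x)^{k-l}U_{sl}(d_s).$$
Therefore
$$\hat f_{js}=\sum_{k=0}^K\frac{p_s^{(k)}(d_s)}{k!}U_{sk}(d_s).$$
Independence across replicates gives
$$E\{U_{sk}(d_s)U_{ul}(d_u)\}=\mathbf 1\{k=l\}\binom{N_1}{k}^{-1}C_{su}^k.$$
Thus $E\hat f_{js}=p_s(d_s)$. Using Step 2 and $\binom{N_1}k\ge(N_1-K)^k/k!$, we obtain
$$|\mathrm{Cov}(\hat f_{js},\hat f_{ju})|\le B_j^2\tilde h_s\tilde h_u\Big\{4\sum_{k\ge1}\frac{\lambda_{su}^k}{k!}+e^{2R}\sum_{k>K/2}\frac{\lambda_{su}^k}{k!}\Big\}.$$
The second term in braces is at most
$$\lambda_{su}\,e^{2R}\sum_{k>K/2}(4eL/K)^k.$$
This is at most $\lambda_{su}$ for large $N$, since $R$ and $L$ are $o(K)$. The expression in braces is therefore at most $5(e^{\lambda_{su}}-1)$. Summing over $s,u$ and using (S1) and (2),
$$\mathrm{Var}\Big(\sum_s\hat f_{js}\Big)\le5B_j^2\tilde H^2L^{-1/2}.\tag{S3}$$
By (S2) with $k=0$, for large $N$,
$$\Big|E\sum_s\hat f_{js}-W-\sum_s\tilde h_se_j(d_s/\tilde h_s)\Big|\le2^{-K}B_j\tilde H\le\tfrac12B_j\tilde HL^{-1/4}.\tag{S4}$$

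*Proof of (a).* We have $e_j\ge0$ and $\sqrt5+1/2<3$. By (S3), (S4) and Chebyshev's inequality, the $j$th candidate in the definition of $\hat W$ falls below $W$ with conditional probability at most $\eta_j$. Hence $P(\hat W<W)\le\eta/2+o(1)$.

The $t$-statistic for $\theta_0$ is uniformly asymptotically normal; if $\sigma_0=0$, then $\bar M=\theta_0$. So
$$P\big(|\bar M-\theta_0|>z_{1-\eta/4}\hat\sigma_0/\sqrt N\big)\le\eta/2+o(1).$$
The interval $J$ fails to contain $\Psi_0$ with probability at most $\alpha-\eta+o(1)$. Outside these three events, $\Psi_0\subseteq CI$.

*Proof of (b) and (c).* Fix $\varepsilon\in(0,1)$. On $\mathcal E$, evaluate the left side of (2) at $\omega^2=(1-\varepsilon)\log n$. Pairs with $|\rho_{su}|\le L^{-2}$ contribute at most $e^{3/L}-1=O(1/L)$. By Assumption 3, the other pairs contribute at most $n^{-\varepsilon+o(1)}$. The total is eventually below $L^{-1/2}$.

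The solution of (2) therefore satisfies $(1-\varepsilon)\log n\le\omega^2\le L$ for large $N$. Consequently $\max_s|\tilde h_s/h_s-1|\to0$ on $\mathcal E$.

Any $e\in C_0$ satisfies $\sup_x|c\,e(x/c)-e(x)|\to0$ as $c\to1$. For fixed $j$, it follows that
$$\sum_s\tilde h_se_j(d_s/\tilde h_s)=H\Big\{\int e_j\,dF_N+o_P(1)\Big\}.$$
The standard deviation in (S3), the error in (S4), and the margin in the $j$th candidate are all $o(H)$ on $\mathcal E$. Also $\hat\sigma_0/\sqrt N=o_P(H)$. Hence, for each fixed $j$,
$$|CI|\le W+H\Big\{\int e_j\,dF_N+o_P(1)\Big\}.$$
For (b), choose $j$ with $\|e_j\|_\infty\le2\beta+\varepsilon$, using Lemma 1(c) and the density of the sequence $e_j$. For (c), choose $j$ with $\int e_j\,dF\le\Lambda(F)+\varepsilon$, and use $\int e_j\,dF_N\to\int e_j\,dF$. Since $\varepsilon$ is arbitrary, both claims follow. ∎

### S1.3 Proof of Theorem 2

We first construct two priors that agree at low frequencies, and then show that the data cannot distinguish them.

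**Lemma S1.** Let $F\in\mathcal F$, let $\mathcal U$ be an open neighborhood of $F$, and let $\varepsilon>0$. There are probability densities $q_0,q_1$ with finite first moments, and constants $\lambda>1$ and $c>0$, such that:

1. $q_0\in\mathcal U$ and $q_0(x)\ge c(1+x^2)^{-2}$;
2. $q_1-q_0$ is a Schwartz function whose Fourier transform vanishes on $[-\lambda,\lambda]$;
3. $\int|x|(q_1-q_0)\ge\Lambda(F)-\varepsilon$.

*Proof.* Fix $\gamma\in(1/2,1)$. Let $\phi$ be the $N(0,(1-\gamma)^2)$ density, and let $k_0$ be the density proportional to $(1+x^2)^{-2}$. Put
$$w=F*\phi+(1-\gamma)k_0.$$
Let $\mathcal D$ be the space of real Schwartz functions whose Fourier transforms vanish on $[-\gamma,\gamma]$, and define
$$V=\sup\Big\{\int|x|v:\ v\in\mathcal D,\ v\ge-w\Big\}.$$
We claim that
$$V\ge\Lambda(F)-(1-\gamma).\tag{S5}$$

We may assume $V<\infty$. For $v\in\mathcal D$, we have $v/w\in C_0$ and $\int v=0$. A nonzero $v$ therefore takes negative values, and rescaling gives
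$$\int|x|v\le V\,\|(v/w)^-\|_\infty.$$
By the Hahn–Banach theorem, the functional $v/w\mapsto\int|x|v$ extends to a linear functional on $C_0$ dominated by the sublinear map $u\mapsto V\|u^-\|_\infty$. The negative of this extension is a positive functional of norm at most $V$. The Riesz representation theorem gives a measure $\nu\ge0$ of mass at most $V$ such that
$$\int|x|v+\int(v/w)\,d\nu=0\qquad\text{for all }v\in\mathcal D.$$

Thus the tempered distribution $|x|+\nu/w$ has spectrum in $[-\gamma,\gamma]$. By the Paley–Wiener–Schwartz theorem, it is a smooth function of polynomial growth. Write it as $|x|+e$. Then $e\ge0$ and $\int ew\le V$. By Lemma 1(b), for any $\delta>0$ there is $e'\in\mathcal B$ with $\int e'w\le V+\delta$.

The function $e''=(|x|+e')*\phi-|x|$ belongs to $\mathcal B$. Since $0\le|x|*\phi-|x|\le1-\gamma$,
$$\Lambda(F)\le\int e''\,dF\le\int e'\,(F*\phi)+(1-\gamma)\le V+\delta+(1-\gamma).$$
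Letting $\delta\to0$ proves (S5).

Now choose $v\in\mathcal D$ with $v\ge-w$ and $\int|x|v\ge\Lambda(F)-2(1-\gamma)$. For $c_1>0$, let $w_1$ equal $w$ on $[-c_1,c_1]$ and equal $v^-+(1-\gamma)k_0$ elsewhere. Then $w_1\ge v^-$, $w_1\ge(1-\gamma)k_0$, and $w_1$ has a finite first moment.

Take $c_1\ge1/(1-\gamma)$ large enough that $\int w_1\le3-2\gamma$. Add a nonnegative constant to $w_1$ on $[c_1,c_1+1]$ to make its integral exactly $3-2\gamma$. Then
$$\frac{w_1}{3-2\gamma}\qquad\text{and}\qquad\frac{w_1+v}{3-2\gamma}$$
are probability densities. Let $q_0,q_1$ be the densities of their images under $x\mapsto\gamma^2x$.

Property 2 holds with $\lambda=1/\gamma$, and the lower bound in property 1 holds. As $\gamma\to1$, we have $q_0\to F$ vaguely and
$$\int|x|(q_1-q_0)\ge\frac{\gamma^2\{\Lambda(F)-2(1-\gamma)\}}{3-2\gamma}\to\Lambda(F).$$
Taking $\gamma$ close to one completes the proof. ∎

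**Lemma S2.** Let $q_0,q_1$ be as in Lemma S1. Let $p_l$ be the density of $X/\sqrt{\log n}+Z$, where $X\sim q_l$ and $Z\sim N(0,1)$ are independent. The total variation distance between $p_0^{\otimes n}$ and $p_1^{\otimes n}$ tends to zero.

*Proof.* Put $\kappa=\sqrt{\log n}\ge1$ and $v=q_1-q_0$. Constants may depend on $q_0,q_1$ but not on $n$. Property 1 gives
$$p_0(y)\ge c'\kappa^{-3}(1+y^2)^{-2}.$$
The Fourier transform of $p_1-p_0$ is $\hat v(\xi/\kappa)e^{-\xi^2/2}$. The function $\hat v$ and its first two derivatives are bounded and vanish on $(-\lambda,\lambda)$. By Plancherel's theorem,
$$\begin{aligned}
\chi^2:=\int\frac{(p_1-p_0)^2}{p_0}
&\le C\kappa^3\int\Big|(1-\partial_\xi^2)\{\hat v(\xi/\kappa)e^{-\xi^2/2}\}\Big|^2d\xi\\
&\le C'\kappa^3\int_{|\xi|\ge\lambda\kappa}(1+\xi^2)^2e^{-\xi^2}d\xi
\le C''\kappa^6n^{-\lambda^2}.
\end{aligned}$$
Since $\lambda>1$, we have $n\chi^2\to0$. The chi-square divergence of the products is $(1+\chi^2)^n-1$, which tends to zero. ∎

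We now prove the theorem. Fix $\mathcal U$ and $\varepsilon$, and take $q_0,q_1$ from Lemma S1. Put $m_l=\int|x|q_l$. Under prior $l$, let $d_s=h_sX_s$ with the $X_s$ i.i.d. from $q_l$.

The coordinates $\sqrt N\bar D_s/\sigma_s$ of the sufficient statistic are then i.i.d. with density $p_l$. By Lemma S2, the marginal laws of the data under the two priors are at total variation distance $o(1)$.

Because $\max_s\pi_s\to0$, the weighted weak law of large numbers applies. Under prior $l$, it gives $W/H\to m_l$ and $F_N\to q_l$ in probability.

For every $d$, the interval $\widetilde{CI}$ contains both endpoints of $\Psi_0$ with probability at least $1-2\alpha-o(1)$, uniformly in $d$. On that event, $|\widetilde{CI}|\ge W$. Hence the event
$$|\widetilde{CI}|\ge(m_1-\varepsilon)H$$
has probability at least $1-2\alpha-o(1)$ under prior 1, and therefore also under prior 0.

Under prior 0, with probability tending to one, $W\le(m_0+\varepsilon)H$ and $F_N\in\mathcal U$. Since $m_1-m_0\ge\Lambda(F)-\varepsilon$, there is for each large $N$ a vector $d$ with $F_N\in\mathcal U$ and
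$$P_d\Big(|\widetilde{CI}|\ge W+\{\Lambda(F)-3\varepsilon\}H\Big)\ge1-2\alpha-o(1).$$
Let $\mathcal U$ shrink to $F$ and $\varepsilon\to0$ sufficiently slowly with $N$. This gives the required sequence. For the last assertion, take $F$ to be a maximizer in Lemma 1(c). ∎

### S1.4 Proof of Corollary 1

For the upper bound, choose $f$ with spectrum in $[-1,1]$ that is within $\beta+\varepsilon$ of $|x|$. Put $f_h(x)=hf(x/h)$ with $h^{-2}=(1-\varepsilon)\log n$. Define $\tilde f(y)=Ef_h(y+\mathrm iZ)$, where $Z\sim N(0,1)$.

Expanding $f_h$ about $\mu_s$, which Lemma 1(a) justifies, gives
$$\tilde f(Y_s)=\sum_{k\ge0}\frac{f_h^{(k)}(\mu_s)}{k!}\,\mathrm{He}_k(Y_s-\mu_s),$$
where $\mathrm{He}_k$ is the monic Hermite polynomial orthogonal for the standard normal law. Thus $\tilde f(Y_s)$ has mean $f_h(\mu_s)$ and variance at most $\|f'\|_\infty^2h^2e^{1/h^2}$. The estimator $n^{-1}\sum_s\tilde f(Y_s)$ has mean squared error at most
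$$h^2\big\{(\beta+\varepsilon)^2+\|f'\|_\infty^2n^{-\varepsilon}\big\}.$$
Let $n\to\infty$ and then $\varepsilon\to0$.

For the lower bound, Lemmas 1(c) and S1 give $q_0,q_1$ with $m_1-m_0\ge2\beta-\varepsilon$. Draw $\mu_s=X_s/\sqrt{\log n}$ with the $X_s$ i.i.d. from $q_l$. The target multiplied by $\sqrt{\log n}$ tends in probability to $m_l$.

Truncate the correspondingly rescaled squared loss at $(m_1-m_0)^2$. For every real $x$, the truncated losses of $x$ at $m_0$ and at $m_1$ sum to at least $(m_1-m_0)^2/2$. By Lemma S2, the average of the two rescaled Bayes risks of any estimator is at least $(m_1-m_0)^2/4-o(1)$. Let $\varepsilon\to0$. ∎

### S1.5 Proof of Proposition 1

(a) At $d=0$ we have $W=0$. The plug-in bounds have width
$$\sum_s|\bar D_s|=\{\sqrt{2/\pi}+o_P(1)\}\,n/\sqrt N,$$
and $n/\sqrt N=\sqrt{\log n}\,H$.

(b) The interval of Ye et al. for the parameter is contained in their interval for the identified set, so it suffices to consider the latter. With $m=N$, its upper limit is twice the plug-in maximum minus the $\alpha/2$ quantile of the bootstrapped maximum.

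Take $\theta_0=0$ without loss of generality. Let $X_0\sim N(0,\sigma_0^2)$ and $X_1,\dots,X_n\sim N(2,1)$ be independent, and put
$$g(x)=x_0+\tfrac12\sum_{s=1}^n|x_s|.$$
For fixed $n$, the bootstrap central limit theorem shows that $\sqrt N$ times the upper limit converges in distribution to $2g(X)-q(X)$. Here $q(x)$ is the $\alpha/2$ quantile of $g(x+\xi)$, and $\xi$ is a centered copy of $X$. On this scale the true upper endpoint is $n$.

The variance of $g(x+\xi)$ is $O(n)$ uniformly in $x$. Chebyshev's inequality therefore gives $q(x)\ge Eg(x+\xi)-O(\sqrt n)$. By independence across periods,
$$2g(X)-q(X)\le n\Big\{E|2+Z|-\tfrac12E|2+\sqrt2Z|\Big\}+O_P(\sqrt n),$$
where $Z\sim N(0,1)$. The two expectations are $2.0169\ldots$ and $2.1005\ldots$, so the constant in braces is less than $0.97$. Hence $P\{2g(X)-q(X)\ge n\}\to0$ as $n\to\infty$. The portmanteau theorem completes the proof. ∎
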